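# Which Wavelet for Realized Volatility? Rates and Efficiency under Microstructure Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet realized volatility (WRV) estimates integrated volatility by summing the squared coarse wavelet coefficients of high-frequency returns and averaging over shifts. With the Haar wavelet it gives the two-scale estimator. We ask how much can be gained by changing the wavelet. Observations are equally spaced, the noise is i.i.d., and finitely many jumps are assumed to be estimated with modest accuracy and removed. For every real, compactly supported orthonormal wavelet, we prove a central limit theorem for the bias-corrected WRV and find its exact rate. The Daubechies four-tap wavelet attains the optimal rate $n^{-1/4}$. At matched bandwidths its asymptotic variance is smaller than that of the noise-optimal multi-scale estimator, for every volatility path. Yet no wavelet in the class is efficient. The constant $8$ in the efficiency bound for Gaussian noise is replaced by at least $8.55$, whatever the filter length. A uniform gap remains for every fixed finite weighting of the levels of a rate-optimal wavelet. For constant volatility, the gap can be made arbitrarily small by letting the filter change with the level.

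## 1 Introduction

Prices recorded at high frequency are contaminated by market microstructure noise, and they occasionally jump. Both features spoil the sum of squared returns as an estimator of integrated volatility. For continuous prices, the two-scale realized volatility (TSRV) of Zhang, Mykland and Aït-Sahalia (2005) converges at rate $n^{-1/6}$. The multi-scale realized volatility (MSRV) of Zhang (2006) reaches the optimal rate $n^{-1/4}$ by combining about $n^{1/2}$ scales. Under Gaussian noise of variance $\eta^2$, the efficiency bound for the asymptotic variance is $8\eta\sigma^3$ for constant volatility (Gloter and Jacod, 2001) and $8\eta\int_0^1\sigma_t^3dt$ in the nonparametric model of Reiß (2011).

Fan and Wang (2007) treated jumps and noise together, by removing estimated jumps before estimating volatility. They also introduced WRV, identified its Haar version with TSRV, and left its behavior under smooth wavelets open. Barunik and Vacha (2015) later used Daubechies wavelets to split TSRV into frequency components. Those components add up to TSRV, so the rate remains $n^{-1/6}$.

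The Haar identity suggests a question that, to our knowledge, has not been considered. If the simplest wavelet gives TSRV, how good an estimator can a wavelet give? Can it match MSRV, and can it be efficient? Since filters may be arbitrarily long, one might expect that enough freedom is available for both.

For real, compactly supported orthonormal wavelets in the model of Section 2, the first answer is yes and the second is no. With the proper bias correction and optimal tuning, the Daubechies four-tap wavelet has variance constant $9.011$, against at least $9.039$ for MSRV. Every longer Daubechies filter has a constant above $9.07$, and no wavelet has a constant below $8.55$. The obstruction comes from using the same orthonormal filter at every level, which forces quadratic identities on the weights given to the autocovariances of returns. The efficient weights violate these identities.

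The closest earlier theory is that of realized kernels (Barndorff-Nielsen, Hansen, Lunde and Shephard, 2008) and pre-averaging (Jacod, Li, Mykland, Podolskij and Vetter, 2009). The variance functional (6) below and its unconstrained minimizer are taken from the former. For sufficiently smooth wavelets and continuous prices, the limit (5) is essentially a case of the latter. Their smoothness assumptions exclude the four-tap wavelet and the rougher wavelets treated here. Our main contributions are the limit theory without smoothness assumptions and the lower bounds that hold for all wavelets at once.

Section 2 gives the model. Section 3 studies the distribution and rate of WRV, and Section 4 its efficiency. Section 5 compares variance constants, and Section 6 concludes. Conditions and proofs are collected in Section 7.

## 2 Nonparametric volatility model

We observe $Y_i=X_{i/n}+\varepsilon_i$, $i=0,\dots,n$, where

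$$X_t=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\sum_{\tau_\ell\le t}L_\ell .$$

The processes $\mu$ and $\sigma$ are continuous and adapted, and may depend on $W$. There are finitely many jumps. The noise is i.i.d. with mean zero, variance $\eta^2>0$ and finite fourth moment. The continuous part, the jumps and the noise are independent. The target is $\Theta=\int_0^1\sigma_t^2dt$.

Following Fan and Wang (2007), we use estimated jump times and sizes to form

$$Y_i^*=Y_i-\sum_{\hat\tau_\ell\le i/n}\hat L_\ell,\qquad y_i^*=Y_i^*-Y_{i-1}^*,\qquad RV=\sum_{i=1}^n(y_i^*)^2 .$$

We assume that the number of jumps is estimated consistently, their times with error $o_P(n^{-3/4})$, and their sizes with error $o_P(n^{-1/8})$. Any procedure with these properties may be used. They are weaker than the rates $n^{-1}\log^2n$ and $n^{-1/4}$ stated by Fan and Wang.

## 3 Volatility analysis

### 3.1 Wavelets

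Let $\varphi$ be a real, compactly supported orthonormal father wavelet, with $\varphi(t)=\sqrt2\sum_l h_l\varphi(2t-l)$. Define

$$p(\omega)=\tfrac12\Big|\sum_lh_le^{il\omega}\Big|^2,\qquad \Phi(x)=\int\varphi(t)\varphi(t+x)\,dt .$$

Then $p(0)=1$, $p(\omega)+p(\omega+\pi)=1$ and $\hat\Phi(\omega)=\prod_{j\ge1}p(2^{-j}\omega)$; see Daubechies (1992). We also regard $p$ as a polynomial in $y=\cos\omega$. The function $\Phi$ is even and continuous, and satisfies

$$\Phi(m)=1_{\{m=0\}}\quad(m\in\mathbb Z),\qquad \Phi(x)=\sum_m a_m\Phi(2x-m),\quad a_m=\Phi(m/2).\tag{1}$$

For the Daubechies wavelet with $2N$ taps, $\Phi$ is the $2N$-point interpolating function of Deslauriers and Dubuc (1989); see Saito and Beylkin (1993). It reproduces polynomials of degree below $2N$, and the odd $a_m$ are the Lagrange weights for midpoint interpolation. We write D4 for the case $N=2$.

### 3.2 Bias correction and limiting distribution

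Let $K=2^J$, and define $g$ by $\varphi(t)=K^{1/2}\sum_{i=0}^Dg_i\varphi(Kt-i)$, where $D\asymp K$. Orthonormality gives $\sum_ig_ig_{i+m}=\Phi(m/K)$. By Parseval's identity, the energy of the coarse coefficients of a wavelet transform is the energy of its scaling coefficients after $J$ steps. We combine all $K$ shifts and omit the coefficients that overlap the ends of the sample:

$$WRV_J=\sum_{s=1}^{n-D}\Big(\sum_{i=0}^Dg_iy^*_{s+i}\Big)^2 .$$

With this normalization, the Haar wavelet gives the average of $K$ subsampled realized volatilities. Our estimator is

$$\hat\Theta_J=\frac n{n-D}\,WRV_J-b\,RV,\qquad b=1-\Phi(1/K).\tag{2}$$

Fan and Wang subtract $RV/K$ for every wavelet. The coefficient $1/K$ is the Haar value of $b$.

Put $k_m=\Phi(m/K)-b\,1_{\{m=0\}}$. Write $\Delta$ for the difference operator and $\|\cdot\|$ for the Euclidean norm.

**Theorem 1.** *Under Conditions (A1)–(A4) in Section 7, if $K\to\infty$ and $K/n\to0$, then $(\hat\Theta_J-\Theta)/\sqrt{v_n}$ converges in law to $N(0,1)$, where*

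$$v_n=\frac2n\|k\|^2\int_0^1\sigma_t^4dt+4\|\Delta k\|^2\eta^2\Theta+2n\|\Delta^2k\|^2\eta^4.\tag{3}$$

### 3.3 Rates of convergence

For $r=0,1,2$, the function $Q_r(y)=p^2/\{(1+y)/2\}^r$ is a polynomial. Define an operator on polynomials by

$$(T_rP)(2y^2-1)=Q_r(y)P(y)+Q_r(-y)P(-y).\tag{4}$$

Such transfer operators were used by Eirola (1992) and Villemoes (1992) to measure the smoothness of wavelets. Let $\rho$ be the spectral radius of $T_2$ on the polynomials of degree at most $\deg Q_2$. Let $\nu+1$ be the size of the largest Jordan block for an eigenvalue of modulus $\rho$, and put $\zeta=\log_2\rho$. As usual, $H^2$ denotes the Sobolev space of order two on the line.

**Theorem 2.** *Assume (A1)–(A4), and consider levels with $K\to\infty$ and $K/n\to0$. We have $\rho\ge1$. If $\rho\ge4$, no such choice makes $\hat\Theta_J$ consistent. If $\rho<4$, the best choice gives an error of exact order*

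$$n^{-\gamma}(\log n)^{\nu/(8-2\zeta)},\qquad \gamma=\frac{2-\zeta}{8-2\zeta}.$$

*This order is $n^{-1/4}$ if and only if $\Phi\in H^2$. Every exponent $\gamma\in(0,1/4]$, and also inconsistency, occurs among four-tap wavelets.*

The Haar wavelet has $\rho=2$, which gives the TSRV exponent $1/6$. For $G\in H^2$, write $m_r(G)=\int(G^{(r)})^2$.

**Theorem 3.** *Assume (A1)–(A4) and $\Phi\in H^2$. If $K/\sqrt n\to c\in(0,\infty)$, then $n^{1/4}(\hat\Theta_J-\Theta)$ converges in law to a centered mixed normal variable with variance*

$$2c\,m_0(G)\int_0^1\sigma_t^4dt+\frac{4m_1(G)\eta^2\Theta}{c}+\frac{2m_2(G)\eta^4}{c^3},\tag{5}$$

*where $G=\Phi$. In contrast, $(K/n)(WRV_J-RV/K)\to-2\eta^2$ in probability whenever $K\to\infty$ and $K/n\to0$.*

Thus the Haar correction makes the estimator diverge for every rate-optimal wavelet. Since $K$ is a power of two, the condition $K/\sqrt n\to c$ is understood along subsequences of sample sizes.

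## 4 Efficiency analysis

For $\theta>0$, let

$$V_\theta(G)=2\{\theta m_0(G)+2m_1(G)/\theta+m_2(G)/\theta^3\},\tag{6}$$

with $V_\theta(G)=\infty$ if $G\notin H^2$. For constant $\sigma>0$, the variance (5) equals $\eta\sigma^3V_\theta(G)$ with $\theta=c\sigma/\eta$. In general it is at least $\inf_\theta V_\theta(G)\,\eta\int|\sigma_t|^3dt$. Subject only to $G(0)=1$, the minimum of (6) is $8$. It is attained at $G(x)=\kappa(\theta x)$, where

$$\kappa(x)=(1+|x|)e^{-|x|}.$$

### 4.1 Daubechies wavelets

Zhang (2006, Theorem 4) showed that, for continuous prices, MSRV with noise-optimal weights and $c'\sqrt n$ scales has asymptotic variance

$$\frac{52}{35}c'\int_0^1\sigma_t^4dt+\frac{48}{5}\frac{\eta^2\Theta}{c'}+48\frac{\eta^4}{c'^3}+\frac{12}{5}\frac{\operatorname{Var}(\varepsilon^2)}{c'}.\tag{7}$$

**Theorem 4.** *For D4 we have $\Phi\in H^2$ and*

$$m_0=\frac{56264}{70245},\qquad m_1=\frac{20}9,\qquad m_2=\frac{56}3,\qquad \min_\theta V_\theta(\Phi)=9.0108\ldots$$

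*With $c=0.927c'$, each term of (5) is smaller than the corresponding term of (7). For every Daubechies wavelet with six or more taps, $V_\theta(\Phi)>9.07$ for all $\theta$.*

The last assertion covers the least asymmetric wavelets, which have the same $\Phi$. Among them is the s8 wavelet used in the simulations of Fan and Wang.

### 4.2 A lower bound for all wavelets

**Theorem 5.** *Every real, compactly supported orthonormal wavelet as in (A1) satisfies $V_\theta(\Phi)>8.55$ for all $\theta>0$. Consequently, under the conditions of Theorem 1,*

$$\liminf_{n\to\infty}\sqrt n\,v_n\ \ge\ 8.55\,\eta\int_0^1|\sigma_t|^3dt\quad\text{almost surely.}$$

In particular, the variance constant of D4 is within $5.4\%$ of the best that any wavelet can achieve.

### 4.3 Weighting several levels

The passage from TSRV to MSRV suggests replacing (2) by a finite combination $\sum_j\lambda_j\hat\Theta_{J-j}$ with fixed real weights summing to one. This amounts to weighting the energies of the wavelet levels.

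**Theorem 6.** *Under the conditions of Theorem 3, the combination has the limit (5) with $G(x)=\sum_j\lambda_j\Phi(2^jx)$. There is an absolute constant $\delta_0>0$ such that $V_\theta(G)\ge8+\delta_0$ for all $\theta$, all such wavelets, and all finite sets of real weights summing to one.*

### 4.4 Filters that change with the level

Finally, use the D4 filter in the first $J-R$ steps of the pyramid algorithm, and fixed finite orthonormal filters in the last $R$ steps. Denote their functions $p$ by $p_0,\dots,p_{R-1}$. The transform is still orthonormal. The composite filter $g$ has autocorrelation $G(m/K)$, where

$$G(x)=\sum_lc_l\Phi(2^Rx-l),\qquad \sum_lc_le^{il\omega}=2^R\prod_{j=0}^{R-1}p_j(2^j\omega),\tag{8}$$

and $\Phi$ belongs to D4. Define the estimator by (2), with $b=1-G(1/K)$.

**Theorem 7.** *Under (A2)–(A4), if $K/\sqrt n\to c\in(0,\infty)$, this estimator has the limit (5) with $G$ given by (8). For every $\epsilon>0$ and every sufficiently large $\theta$, the number $R$ and the filters can be chosen so that $V_\theta(G)<8+\epsilon$.*

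The filters depend on $\theta$, so for constant volatility their tuning uses the ratio $\sigma/\eta$. The theorem shows that the gap in Theorems 5 and 6 is caused by repeating one filter.

## 5 Numerical comparisons

The table gives the limiting variance divided by $\eta\sigma^3$, for constant volatility and optimal tuning. The entries are computed from the formulas, and no simulation is involved. At a given sample size, rounding $K$ to a power of two can increase the WRV variances.

| Estimator | Variance constant |
|---|---|
| Haar WRV (TSRV) | $\infty$ |
| Daubechies WRV, six or more taps | $>9.07$ |
| MSRV, without the last term of (7) | $9.039$ |
| D4 WRV | $9.011$ |
| WRV with any wavelet in (A1) | $>8.55$ |
| Parzen realized kernel (Barndorff-Nielsen et al., 2008) | $8.545$ |
| Average of two adjacent D4 levels | $<8.37$ |
| Level-dependent filters | infimum $8$ |

Thus no wavelet cut at a single level matches the Parzen kernel, while two D4 levels improve on it. The two-level entry is derived in the proof of Theorem 4.

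## 6 Conclusions

Under i.i.d. noise and with jumps removed, the choice of wavelet decides whether WRV is consistent, how fast it converges, and how efficient it is. Within the Daubechies family, D4 has the smallest variance constant. No compactly supported orthonormal wavelet comes arbitrarily close to the efficiency bound.

We have not determined the exact infimum in Theorem 5, which lies between $8.55$ and $9.011$. The constant $\delta_0$ comes from a compactness argument and is not explicit. Data-driven tuning and dependent noise are not treated.

## 7 Technical conditions and proofs

**(A1)** The function $\varphi$ is real and compactly supported, has integral one and orthonormal integer translates, and satisfies a refinement equation with a finite filter $(h_l)$.

**(A2)** The processes $\mu$ and $\sigma$ are continuous and adapted to a filtration for which $W$ is a Brownian motion, and $\Theta>0$ almost surely.

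**(A3)** The jump times are $0<\tau_1<\dots<\tau_q<1$, with $q<\infty$. The $\varepsilon_i$ are i.i.d. with a fixed law having mean zero, variance $\eta^2>0$ and finite fourth moment. The triple $(\mu,\sigma,W)$, the jumps and the noise are mutually independent.

**(A4)** $P(\hat q=q)\to1$ and, on that event, $\max_\ell|\hat\tau_\ell-\tau_\ell|=o_P(n^{-3/4})$ and $\max_\ell|\hat L_\ell-L_\ell|=o_P(n^{-1/8})$.

Below, $C$ denotes constants that do not depend on $n$ or $J$, and $\|\cdot\|_F$ is the Frobenius norm.

**Proof of Theorem 1.** By truncation we may assume that $\mu$ and $\sigma$ are bounded.

*Step 1: the order of $v_n$.* Let $\Phi_K$ be the sequence $(\Phi(m/K))_m$, and put

$$\beta_0=\|\Phi_K\|^2,\qquad\beta_2=\|\Delta^2\Phi_K\|^2,\qquad\beta_1=\sqrt{\beta_0\beta_2},\qquad w_n=\beta_0/n+n\beta_2 .$$

Second differences are centered throughout. Clearly $\beta_0\asymp K$ and $\|\Delta\Phi_K\|^2\le\beta_1\le w_n/2$. Also $4b^2\le\beta_2\le4\beta_1\le16\beta_0$. The identity $1=\sum_{m\ge1}m(\Delta^2\Phi_K)_m$ and the Cauchy–Schwarz inequality give $\beta_2\ge K^{-3}/C$. Hence

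$$Cw_n\ge K/n+n/K^3\ge n^{-1/2},\qquad b^2\le w_n/n.\tag{9}$$

The Fourier series of $k$ is $\hat k(\omega)=K\prod_{j=0}^{J-1}p(2^j\omega)-b$. Therefore

$$\hat k(\omega)p(\omega+\pi)-\hat k(\omega+\pi)p(\omega)=b\{2p(\omega)-1\}.$$

Take $L^2$ norms over $[\pi/4,3\pi/4]$. There the symbol of $\Delta^2$ is bounded away from zero at both $\omega$ and $\omega+\pi$, so $b\le C\|\Delta^2k\|$. Since $\|\Delta^2k-\Delta^2\Phi_K\|=\sqrt6\,b$, we obtain $\|\Delta^2k\|^2\asymp\beta_2$. Together with $\|k\|^2\asymp K$, this shows that $v_n\asymp w_n$ almost surely.

*Step 2: the quadratic form.* Let $u$ and $\xi$ be the vectors of increments of $\int\mu\,dt$ and $\int\sigma\,dW$. Let $\nabla$ be the $n\times(n+1)$ difference matrix. The returns without jumps are $y=u+\xi+\nabla\varepsilon$. With $Z_0=(g_{i-s})_{s,i}$ and $Z_1=Z_0\nabla$, we have $\hat\Theta_J=y^{*\top}A_0y^*$, where

$$A_0=\frac n{n-D}Z_0^\top Z_0-bI,\qquad A_1=A_0\nabla,\qquad A_2=\nabla^\top A_0\nabla .$$

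The matrices $Z_0Z_0^\top$ and $Z_1Z_1^\top$ are Toeplitz, with entries $\Phi_K$ and $-\Delta^2\Phi_K$. In particular $\operatorname{tr}A_2=2nb-2nb=0$.

Any $t$ consecutive rows of $Z_a^\top Z_{a'}$ involve at most $t+D+1$ rows of $Z_a$ and $Z_{a'}$. Call these submatrices $H_a$ and $H_{a'}$. Then

$$\|H_a^\top H_{a'}\|_F^2\le\|H_aH_a^\top\|_F\|H_{a'}H_{a'}^\top\|_F\le(t+D+1)\beta_{a+a'} .$$

So $t$ consecutive rows of $A_r$ have squared Frobenius norm at most $C(t+D)\beta_r$.

For $D<i<n-D$, row $i$ of $A_r$ is, up to sign and shift, $\Delta^rk+\frac D{n-D}\Delta^r\Phi_K$. Let $\tilde A_r$ be the Toeplitz matrix whose rows are given by the first of these two terms. All the matrices have bandwidth at most $D+1$. Splitting the rows into groups of $D$, we get

$$\|A_r\|_F^2\le Cn\beta_r,\qquad\|A_r\|_{op}^2\le CD\beta_r,\qquad\|A_r-\tilde A_r\|_F^2\le CD\beta_r.\tag{10}$$

The diagonal of $\tilde A_2$ is zero, because $k_0=k_1=k_{-1}$.

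*Step 3: jumps and drift.* Put $i_\ell=\lceil n\tau_\ell\rceil$ and $\hat i_\ell=\lceil n\hat\tau_\ell\rceil$, so that $\hat i_\ell-i_\ell=o_P(n^{1/4})$. With $e_i$ the coordinate vectors, on $\{\hat q=q\}$ we have $y^*=y+z$, where

$$z=\sum_\ell\{(L_\ell-\hat L_\ell)e_{i_\ell}+\hat L_\ell(e_{i_\ell}-e_{\hat i_\ell})\}.$$

Since $\|Z_0e_i\|\le1$ and $\|Z_0(e_i-e_{i+1})\|^2\le2b$, (A4) and (9) give

$$z^\top A_0z=o_P(n^{-1/4}+n^{1/2}b)=o_P(\sqrt{w_n}).$$

For $D<i<n-D-1$, the form of the rows gives

$$E(A_0y)_i^2\le C(\beta_0/n+\beta_1)\le Cw_n,$$

$$E\{(A_0y)_i-(A_0y)_{i+1}\}^2\le C(\beta_1/n+\beta_2)\le Cw_n/n .$$

The $i_\ell$ are independent of $y$. With probability tending to one, their $n^{1/4}$-neighborhoods lie in this range and contain the $\hat i_\ell$. Summing the differences over these neighborhoods yields $z^\top A_0y=o_P(\sqrt{w_n})$. We may therefore replace $y^*$ by $y$.

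Next, $\|u\|^2\le C/n$. By (10), $u^\top A_0u$ and $u^\top A_1\varepsilon$ are $o_P(\sqrt{w_n})$.

Fix $M$, and let block $l=0,\dots,M-1$ consist of the $i$ with $l/M\le(i-1)/n<(l+1)/M$. Let $u^M$ equal $\mu_{l/M}/n$ on block $l$. By continuity, $\sup_{n\ge M}\sqrt n\|u-u^M\|\to0$ as $M\to\infty$, while $E\|A_0\xi\|^2\le C\beta_0$. If $1_l$ is the indicator vector of block $l$, then $n^{-1}1_l^\top A_0\xi$ has second moment at most $CD\beta_0/n^2=o(w_n)$. Letting $n\to\infty$ and then $M\to\infty$ shows that $u^\top A_0\xi=o_P(\sqrt{w_n})$.

*Step 4: the normal limit.* It remains to treat $\xi^\top A_0\xi+2\xi^\top A_1\varepsilon+\varepsilon^\top A_2\varepsilon$. We center the first term at

$$\sum_i(A_0)_{ii}\int_{(i-1)/n}^{i/n}\sigma_t^2dt=\Theta+O(D/n+b)=\Theta+o(\sqrt{w_n}).$$

For a bounded adapted integrand $f$, let $\xi^f$ be the increments of $\int f\,dW$, and put $[f]=\sup_t\|f_t\|_{L^4}$. For deterministic matrices $H$,

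$$\begin{gathered}\Big\|(\xi^f)^\top H\xi^{f'}-\sum_iH_{ii}\int_{(i-1)/n}^{i/n}f_tf'_t\,dt\Big\|_{L^2}\le Cn^{-1}\|H\|_F[f][f'],\\ \|(\xi^f)^\top H\varepsilon\|_{L^2}\le Cn^{-1/2}\|H\|_F[f],\qquad\|\varepsilon^\top H\varepsilon-\eta^2\operatorname{tr}H\|_{L^2}\le C\|H\|_F .\end{gathered}\tag{11}$$

The last two bounds follow by direct calculation. For the first, the parts below, above and on the diagonal are each sums of martingale differences. Apply the Cauchy–Schwarz inequality to each summand, and use the Burkholder bound $\|x^\top\xi^f\|_{L^4}\le Cn^{-1/2}\|x\|[f]$.

Replace $\sigma$ by $\sigma_{l/M}$ on block $l$. By (10) and (11), the $L^2$ change in the centered form, divided by $\sqrt{w_n}$, tends to zero as $M\to\infty$, uniformly in large $n$.

Now cut each block into runs with lengths between $t_n$ and $2t_n$, where $D\ll t_n\ll n$. Replace $A_r$ by $\tilde A_r$, and delete the entries whose indices are not in a common run. The squared Frobenius norm of the change is at most $CD(1+n/t_n)\beta_r=o(n\beta_r)$. By (11), its effect is $o_P(\sqrt{w_n})$. We are left with

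$$\sum_{l=0}^{M-1}\big(\sigma_{l/M}^2U_{0l}+2\sigma_{l/M}U_{1l}+U_{2l}\big).$$

Here $U_{0l}$, $U_{1l}$ and $U_{2l}$ are centered forms in $(\Delta W,\Delta W)$, $(\Delta W,\varepsilon)$ and $(\varepsilon,\varepsilon)$. They are uncorrelated. Up to $o(w_n)$, their variances are

$$2\|k\|^2/(nM),\qquad \eta^2\|\Delta k\|^2/M,\qquad 2n\eta^4\|\Delta^2k\|^2/M.$$

Different runs contribute independent terms. Each term has fourth moment at most $C(t_nw_n/n)^2$, by two applications of the Burkholder and Minkowski inequalities. Four noise moments suffice here because $\tilde A_2$ has zero diagonal. Pass to a subsequence along which the variances divided by $w_n$ converge. By Lyapunov's theorem, the $U_{rl}/\sqrt{w_n}$ converge to independent normal variables.

The same argument applies jointly with finitely many values of $W$, which are uncorrelated with the $U_{rl}$. The limits are therefore independent of $W$. Given $W$, the $U_{rl}$ are independent of $\sigma$, so the convergence holds jointly with $\sigma$, and the limits are independent of it. Letting $M\to\infty$ gives (3). Every subsequence has a further subsequence of this kind, which proves the theorem. ∎

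**Proof of Theorem 2.** Write $\operatorname{ave}P=(2\pi)^{-1}\int_{-\pi}^\pi P(\cos\omega)\,d\omega$. Iterating (4) and using the double-angle formula gives

$$\operatorname{ave}\{(2-2y)^rT_r^JP\}=\frac1{2\pi}\int_{-\pi K}^{\pi K}\Big(2K\sin\frac x{2K}\Big)^{2r}\prod_{j=1}^Jp(2^{-j}x)^2\,P\Big(\cos\frac xK\Big)dx.\tag{12}$$

For $P=1$, the right side equals $K^{2r-1}\|\Delta^r\Phi_K\|^2$.

The operator $T_2$ is positive, so $|T_2^JP|\le\|P\|_\infty T_2^J1$ on $[-1,1]$. Norms on a finite-dimensional space are equivalent. Hence

$$K^3\beta_2\asymp\|T_2^J\|\asymp J^\nu\rho^J,\qquad w_n\asymp K/n+nJ^\nu K^{\zeta-3}.$$

Since $\beta_2\ge K^{-3}/C$, we have $\rho\ge1$. If $\zeta\ge2$, then $w_n$ is bounded away from zero. If $\zeta<2$, its smallest order is attained at $K\asymp(n^2\log^\nu n)^{1/(4-\zeta)}$. Theorem 1 now gives the assertions on consistency and rate.

Let $G\in H^2$ be even and compactly supported, with $G(0)=1$, and put $G_K=(G(m/K))_m$. The numbers $K^r(\Delta^rG_K)_m$ are local averages of $G^{(r)}$ for $r=1,2$. Consequently

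$$K^{2r-1}\|\Delta^rG_K\|^2\to m_r(G)\quad(r=0,1,2),\qquad 1-G(1/K)=o(K^{-3/2}).\tag{13}$$

The second statement uses $|1-G(1/K)|\le CK^{-3/2}\|G''\|_{L^2[-1/K,1/K]}$. Thus $\Phi\in H^2$ implies $\rho=1$ and $\nu=0$. Conversely, if $K^3\beta_2$ is bounded along a subsequence, Fatou's lemma in (12) gives $\Phi\in H^2$.

Finally, consider

$$p=\tfrac12(1+y)\{1+ay(1-y)\},\qquad-4/3\le a\le1/2 .$$

These polynomials take values in $[0,1]$, satisfy $p(\omega)+p(\omega+\pi)=1$, and are positive for $|\omega|\le\pi/2$. The Fejér–Riesz theorem supplies real filters with at most four taps. Positivity on that interval ensures orthonormality (Mallat, 1989).

Here $Q_2=\{1+ay(1-y)\}^2$, and $\rho$ is continuous in $a$. The value $a=1/2$ is D4, for which $\rho=1$ by the proof of Theorem 4. At $a=-4/3$ we have $Q_2(-1/2)=4$. The point $-1/2$ is fixed by $y\mapsto2y^2-1$, so $(T_2^J1)(-1/2)\ge4^J$ and $\rho\ge4$. The intermediate value theorem completes the proof. ∎

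**Proof of Theorem 3.** By (13), $\sqrt n\,v_n$ converges to (5). The convergence in the proof of Theorem 1 is joint with $\sigma$, so the first assertion follows.

For the second, $RV=2n\eta^2\{1+o_P(1)\}$ and $b=o(1/K)$. Also $\hat\Theta_J=O_P(1+\sqrt nK^{-3/2})=o_P(n/K)$. By (2), $WRV_J=o_P(n/K)$, which gives the claim.

The same proof gives the limits in Theorems 6 and 7. Apart from the relation $v_n\asymp w_n$, the proof of Theorem 1 uses only that $g$ is a unit vector with $O(K)$ entries and that $\beta_0\asymp K$. This covers the filter in (8). For a combination of levels, each component has $\beta_r\asymp K^{1-2r}$. The bounds (10), the zero trace and diagonal, and Step 3 are all preserved by finite linear combinations. Weights summing to one preserve the centering at $\Theta$. In both cases (13) gives $v_n\asymp w_n\asymp n^{-1/2}$ and identifies the limit. ∎

**A reproducing kernel identity.** The remaining proofs use the following fact. Let $\langle\cdot,\cdot\rangle$ be the inner product with $\langle G,G\rangle=V_\theta(G)$. Since $\hat\kappa(\omega)=4/(1+\omega^2)^2$, we have $\langle G,\kappa(\theta(\cdot-x))\rangle=8G(x)$. Put

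$$R_x(t)=\tfrac12\{\kappa(\theta(t-x))+\kappa(\theta(t+x))\}.$$

For even $G\in H^2$,

$$\langle G,R_x\rangle=8G(x),\qquad\text{and}\qquad V_\theta(G)=8+V_\theta(G-R_0)\ \text{ if }G(0)=1.\tag{14}$$

**Proof of Theorem 4.** We evaluate the integrals through the refinement equation, a standard device (Dahmen and Micchelli, 1993). For D4, $p=(2+3y-y^3)/4$. Substitution in (4) shows that $T_rP_r=P_r$ and $P_r(1)=1$, where

$$P_0=\frac{371444+108449y-67336y^2+9427y^3-512y^4-2y^5}{421470},$$

$$P_1=\frac{20-y-y^2}{18},\qquad P_2=\frac{68-51y+18y^2+y^3}{36}.$$

Since $P_2>0$ on $[-1,1]$, the functions $T_2^J1$ are uniformly bounded. Hence $\rho=1$ and $\Phi\in H^2$.

For $P=1$, the integrand in (12) converges pointwise to $x^{2r}\hat\Phi(x)^2$. By (13) and Scheffé's lemma it converges in $L^1$. Taking $P=P_r$ therefore gives $m_r=\operatorname{ave}\{(2-2y)^rP_r\}$, which yields the stated values. The minimum of (6) is at $\theta^2=\{m_1+(m_1^2+3m_0m_2)^{1/2}\}/m_0$, that is, $\theta=3.403\ldots$. For $c=0.927c'$, the coefficients in (5), expressed in terms of $c'$, are below

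$$1.4851<52/35,\qquad 9.589<48/5,\qquad 46.87<48 .$$

Parseval's identity also gives

$$\int\Phi^{(r)}(x)\,\frac{d^r}{dx^r}\Phi(2x)\,dx=4^r\operatorname{ave}\{p\,(2-2y)^rP_r\}.$$

For $r=0,1,2$ these numbers are $0.47740$, $1.90972$ and $25.07292$. So $G=\{\Phi+\Phi(2\cdot)\}/2$ has $(m_0,m_1,m_2)=(0.53906,\,2.62153,\,54.53646)$ and $V_5(G)<8.37$, as stated in Section 5.

For $2N\ge6$ taps, the Lagrange formula gives

$$\Phi(1/2)=\frac12\prod_{j=1}^{N-1}\frac{(2j+1)^2}{4j(j+1)}\ge\frac{75}{128}.$$

Let $F=R_0+\frac34R_{1/2}-\frac23R_1$. By (1) and (14), $\langle\Phi,F\rangle\ge8\cdot737/512$. Also $V_\theta(F)=8\{433/288+\chi(\theta/2)\}$, where

$$\chi(s)=\kappa(s)-\tfrac{101}{96}\kappa(2s)-\tfrac12\kappa(3s)+\tfrac29\kappa(4s).$$

With $t=e^{-s}$,

$$\chi'(s)=-st\big(1-\tfrac{101}{24}t-\tfrac92t^2+\tfrac{32}9t^3\big).$$

The cubic decreases on $[0,1]$ and changes sign at a point with $s\in(1.60,1.61)$. On that interval $|\chi'|<0.003$, and $\chi(1.6)=0.32368$. Hence $\chi<0.324$ everywhere. The Cauchy–Schwarz inequality gives $V_\theta(\Phi)\ge8(737/512)^2/1.82748>9.07$. ∎

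**Proof of Theorem 5.** We may assume $\Phi\in H^2$. In this proof $\sum'$ denotes summation over positive odd $m$. For even $e\in H^2$,

$$\sum{}'e(m/2)^2\le\frac{B}{16}V_\theta(e),\qquad\sum{}'\{e(m-2/\theta)+e(m+2/\theta)\}^2\le\frac{B'}{16}V_\theta(e),\tag{15}$$

where

$$B=\sum_{l\in\mathbb Z}\kappa(\theta l),\qquad B'=2\sum_{l\in\mathbb Z}\{\kappa(2\theta l)+\kappa(2\theta l+4)\}.$$

To see this, represent the evaluations by translates of $\kappa(\theta\,\cdot)$, for all odd $m$. Bound the norm of each Gram matrix by its row sum, $8B$ or $8B'$, and use evenness to halve the result.

Suppose that $V_\theta(\Phi)$ has minimum at most $8.55$, attained at $\theta_*$. At $\theta=\theta_*$, the function $e=\Phi-R_0$ has $e(0)=0$ and $V_\theta(e)\le0.55$. We exclude three ranges of $\theta_*$.

*Case (i): $\theta_*\le3.1$.* We have $e(1)=-\kappa(\theta)$. Since $\kappa(2\theta)\le\kappa(\theta)^2$,

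$$V_\theta\{R_1-\kappa(\theta)R_0\}=4\{1+\kappa(2\theta)-2\kappa(\theta)^2\}\le4\{1-\kappa(\theta)^2\}.$$

The Cauchy–Schwarz inequality gives $V_\theta(e)\ge16\kappa(\theta)^2/\{1-\kappa(\theta)^2\}>0.56$, a contradiction.

*Case (ii): $\theta_*\ge5.3$.* By (1),

$$\Phi(1/\theta)-\Phi(2/\theta)=\sum{}'\Phi(m/2)\{\Phi(m-2/\theta)+\Phi(m+2/\theta)\}.\tag{16}$$

We have $\kappa(1)-\kappa(2)>0.3297$ and

$$V_\theta\big(R_{1/\theta}-R_{2/\theta}-\{\kappa(1)-\kappa(2)\}R_0\big)<1.642 .$$

So the left side of (16) exceeds $0.3297-\sqrt{0.55\times1.642}/8>0.21$.

With $R_0$ in place of $\Phi$, the two sequences on the right have norms below $0.258$ and $0.165$. Also $B<1.064$ and $B'<2.206$. These four quantities decrease in $\theta$ on this range, so it suffices to check them at $5.3$. By (15), the right side of (16) is at most

$$(0.258+0.192)(0.165+0.276)<0.2,$$

again a contradiction.

*Case (iii): $3.1\le\theta_*\le5.3$.* At $x=1/4$, (1) reads

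$$\Phi(1/4)=a_1+\sum{}'a_m(a_{2m-1}+a_{2m+1}).$$

Put $d_1=a_1-1/2$ and $d_m=a_m$ for odd $m\ge3$. The indices $2m\pm1$ run through the positive odd integers exactly once. Therefore

$$\Phi(\tfrac14)-2\Phi(\tfrac12)-\tfrac12\Phi(\tfrac32)+\tfrac14=\sum{}'d_m(d_{2m-1}+d_{2m+1})\le\sqrt2\,\|d\|^2.\tag{17}$$

Now take any $\theta\ge3.4$, so that $B<1.313$. For real $\alpha$ and $\beta$, let

$$F=\alpha R_0-\tfrac14R_{1/4}+\tfrac12R_{1/2}-\beta R_1+\tfrac18R_{3/2},$$

$$\delta^2=\{F(\tfrac12)-\tfrac12\}^2+\sum_{m\ge3}{}'F(m/2)^2,\qquad s^2=\sum{}'(\Phi-F)(m/2)^2 .$$

Then $\|d\|\le\delta+s$. Expand $V_\theta(\Phi)=2\langle\Phi,F\rangle-V_\theta(F)+V_\theta(\Phi-F)$, and apply (14), (15) and (17). Minimizing over $s$, we obtain

$$\begin{aligned}V_\theta(\Phi)&\ge16\alpha+1-V_\theta(F)-4\sqrt2(\delta+s)^2+16s^2/B\\&\ge16\alpha+1-V_\theta(F)-11\delta^2 .\end{aligned}\tag{18}$$

The last expression does not involve the wavelet. It is evaluated from

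$$V_\theta(F)=8\{\alpha F(0)-\tfrac14F(\tfrac14)+\tfrac12F(\tfrac12)-\beta F(1)+\tfrac18F(\tfrac32)\}.$$

We use three choices.

| $\theta$ | $3.4$ | $4.0$ | $4.8$ |
|---|---|---|---|
| $(\alpha,\beta)$ | $(1.03,0.54)$ | $(1.01,0.39)$ | $(1.02,0.26)$ |
| $F(0)$ | $1.00430$ | $0.99552$ | $0.99692$ |
| $F(1/4)$ | $0.80551$ | $0.75736$ | $0.69203$ |
| $F(1/2)$ | $0.52777$ | $0.48946$ | $0.44014$ |
| $F(1)$ | $-0.00155$ | $-0.00180$ | $-0.00136$ |
| $F(3/2)$ | $-0.00561$ | $0.01845$ | $0.03832$ |
| $F(5/2)$ | $0.00275$ | $0.00344$ | $0.00242$ |
| $V_\theta(F)$ is below | $8.777$ | $8.512$ | $8.553$ |
| $\delta^2$ is below | $0.0010$ | $0.0006$ | $0.0052$ |
| $V_\theta(\Phi)$ exceeds | $8.69$ | $8.64$ | $8.70$ |

The terms with $m\ge7$ contribute less than $10^{-4}$ to $\delta^2$, because

$$|F(x)|\le\tfrac18\kappa(\theta(x-\tfrac32))+2.32\,\kappa(\theta(x-1))\qquad(x\ge7/2).$$

It remains to compare these values of $\theta$ with $\theta_*$. Write $V_{x\theta_*}(\Phi)=C_0x+C_1/x+C_2/x^3$ with $C_r>0$. Minimality at $x=1$ gives $C_0=C_1+3C_2$. Since $2(x+1/x)\le3x+x^{-3}$,

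$$V_{x\theta_*}(\Phi)\le V_{\theta_*}(\Phi)\,\frac{3x+x^{-3}}4 .$$

For $\theta_*$ in $[3.1,3.7]$, $[3.7,4.3]$ and $[4.3,5.3]$, take $x\theta_*=3.4$, $4.0$ and $4.8$, respectively. The last factor is convex in $x$, and is at most $1.0121$, $1.0087$ and $1.0170$. The resulting upper bounds $8.654$, $8.625$ and $8.696$ contradict the table. This proves the first assertion.

For the second, consider a subsequence along which $\sqrt n\,v_n$ is bounded. By (9), $K\asymp\sqrt n$. Then $K^3\beta_2$ is bounded, so $\Phi\in H^2$. Along a further subsequence, $\sqrt n\,v_n$ converges to (5). Apply the first assertion with $\theta=c|\sigma_t|/\eta$ wherever $\sigma_t\ne0$, and integrate over $t$. ∎

**Proof of Theorem 6.** The limit was obtained in the proof of Theorem 3. For the bound, put $\tilde G(x)=G(x/\theta)$. For $t>0$ and $|z|=1$, define

$$E_t(z)=\sum_{m\text{ even}}\tilde G(mt)z^m,\qquad O_t(z)=\sum_{m\text{ odd}}\tilde G(mt)z^m,\qquad a(z)=\sum_{m\text{ odd}}a_mz^m .$$

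Let $t=2^{-i}\theta$ for an integer $i$, so that $\tilde G(mt)=\sum_j\lambda_j\Phi(2^{j-i}m)$. The terms with $j\ge i$ vanish unless $m=0$. For $j<i$, (1) shows that $\Phi(2^{j-i+1}x)$ is a finite combination of the functions $\Phi(x-l)$. The coefficients are its values at the integers. Setting $x=m/2$ gives

$$\Phi(2^{j-i}m)=\sum_l\Phi(2^{j-i}\,2l)\,a_{m-2l}.$$

Hence $O_t=a\,(E_t-\alpha_t)$, where $\alpha_t=\sum_{j\ge i}\lambda_j$. The same relation holds at $t/2$ with the same $a$. Eliminating $a$, we find a unit vector $(\gamma_0,\gamma_1,\gamma_2)$ such that

$$\gamma_0(O_tE_{t/2}-O_{t/2}E_t)=\gamma_1O_t-\gamma_2O_{t/2}.\tag{19}$$

Suppose that $V_\theta(G)\to8$ along a sequence of wavelets, weights and values of $\theta$. By (14), $\tilde G\to\kappa$ in $H^2$. Choose $i$ so that $t\in[1,2)$, and pass to a subsequence along which $t$ and the unit vectors converge. Sampling with mesh in $[1/2,2]$ is uniformly bounded from $H^2$ to $\ell^2$. So the four series in (19) converge in $L^2$ of the circle. Thus (19) holds for $\tilde G=\kappa$, some $t\in[1,2]$ and some unit vector.

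With $y=(z+z^{-1})/2$, summing the series for $\kappa$ gives

$$S_t(y):=\sum_m\kappa(mt)z^m=\frac{\sinh t-t\cosh t}{\cosh t-y}+\frac{t\sinh^2t}{(\cosh t-y)^2}.$$

The functions $E_t$ and $O_t$ are the even and odd parts of $S_t$. Therefore (19) is an identity between rational functions of $y$.

At $y_0=\cosh(t/2)$, both $E_t$ and $O_t$ are regular. Both $E_{t/2}$ and $O_{t/2}$ differ by a regular function from $S_{t/2}/2$, which has a double pole there. Consequently $\gamma_2-\gamma_0S_t(-y)$ must vanish at $y_0$ together with its derivative. But the derivative of $S_t(-y)$ at $y_0$ has the sign of

$$(t\cosh t-\sinh t)(\cosh t+y_0)-2t\sinh^2t<2t-\sinh2t<0,$$

where we used $y_0<\cosh t$. So $\gamma_0=0$, then $\gamma_2=0$, and then $\gamma_1=0$ by (19). This contradiction proves the theorem. ∎

**Proof of Theorem 7.** Only the variance bound remains. We approximate filters of exponential-spline type; see Cohen and Dyn (1996) and Khalidov and Unser (2006) for such level-dependent constructions.

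Regard $S_t(\omega)=\sum_m\kappa(mt)e^{im\omega}$ as a function of $\omega$. It is positive by Poisson summation, and $S_t(\omega)+S_t(\omega+\pi)=2S_{2t}(2\omega)$. Since $S_\theta\to1$ uniformly as $\theta\to\infty$, we have $8/(\min S_\theta)^2<8+\epsilon$ for all large $\theta$. Fix such a $\theta$, put $t=2^{-R}\theta$, and let

$$p_j^*(\omega)=\frac{S_{2^jt}(\omega)}{2S_{2^{j+1}t}(2\omega)},\qquad\kappa_t(x)=\sum_l\kappa(lt)\Phi(x/t-l).$$

Then $0<p_j^*<1$ and $p_j^*(\omega)+p_j^*(\omega+\pi)=1$. The product in (8) telescopes to $S_t(\omega)/S_\theta(2^R\omega)$. For the resulting $G^*$, the Fourier transform of $G^*(x/\theta)$ is $\hat\kappa_t(\omega)/S_\theta(\theta\omega)$. Thus

$$V_\theta(G^*)\le V_1(\kappa_t)/(\min S_\theta)^2 .$$

The D4 function $\Phi$ is compactly supported, belongs to $H^2$ and reproduces quadratics. The function $\kappa''$ is Lipschitz, with exponentially decaying derivative. On each cell of length $t$, subtract a quadratic Taylor polynomial of $\kappa$. Summing over the cells gives $\|(\kappa_t-\kappa)^{(r)}\|_{L^2}=O(t^{3-r})$ for $r\le2$. Hence $V_1(\kappa_t)\to8$, and $V_\theta(G^*)<8+\epsilon$ for large $R$.

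Fix this $R$. To obtain finite filters we use Bernstein polynomials, as in Caglar and Akansu (1993). View $p_j^*$ as a function of $(1+\cos\omega)/2\in[0,1]$, replace its values at $0$ and $1$ by $0$ and $1$, and form its Bernstein polynomials $p_j$. They take values in $[0,1]$ and satisfy $p_j(\omega)+p_j(\omega+\pi)=1$. They equal one at $\omega=0$, and converge to $p_j^*$ outside $\pi\mathbb Z$. By the Fejér–Riesz theorem, they come from finite real orthonormal filters. Since $\Phi\in H^2$, dominated convergence in the frequency domain gives $V_\theta(G)\to V_\theta(G^*)$. ∎
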